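# Global Parameter Optimization in Zero-Sum Games with Public Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter optimization seeks the payoff parameters, such as bet sizes, that maximize one player's value in a two-player zero-sum game. We study the global version of this problem in games with private hands, public cards, and public actions. Payoffs are bounded and Lipschitz in the parameters, which may be set separately for every board of public cards.

We first give a randomized additive approximation scheme for games with a fixed betting tree and bounded dependence among the hands and the board. This class includes Hold'em with arbitrarily large decks. The running time is linear in the number of boards, with a factor that is exponential in the size of the betting tree, the dependence, and the inverse accuracy.

We then allow arbitrary dependence, and let the algorithm offer $K$ values wherever the optimum offers one. Suppose the betting tree has $b\ge2$ parameterized actions of dimension $k$, with boundedly many on any path. For fixed $b,k,K$, the smallest loss that can be guaranteed in polynomial time is $\Theta(\min\{K^{-1/k},\sqrt{b/K}\})$, unless NP = RP. Thus a linear program achieves a loss that is independent of the dimension. For scalar parameters, no efficient algorithm beats a uniform grid by more than a constant factor in the worst case, even when a single value per decision is lossless.

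## Introduction

Suppose a player may bet any amount, but an equilibrium-finding algorithm can accommodate only a few amounts per decision. Brown and Sandholm (2014) cast the choice of those amounts as *parameter optimization*: the bet sizes are parameters of the payoffs, and the objective is the value of the resulting game. They sought a local optimum. We ask how close an efficient algorithm can come to the global one. Since the right size depends on the public cards, the number of parameters grows with the game, and exhaustive search takes exponential time.

A parameterized game $\Gamma$ consists of the following.

- A distribution $P$ on triples $(i,j,c)$. Player 1 privately sees the *hand* $i$, and Player 2 privately sees $j$. The *board* $c=(c_1,\dots,c_R)$ is revealed in stages. Board prefixes form a tree $\mathcal C$. We also write $P$ for marginals, including those on prefixes.

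- A betting tree, or *skeleton*, with $B$ nodes. An internal node either belongs to a player or is a *deal*, which reveals the next entry of the board. Every path has $R$ deals (after a fold, the remaining cards are dealt to no effect). All actions are public.

- A set of $b\ge1$ *sized* actions of Player 1 in the skeleton, at most $d$ of them on any path. The other actions are *ordinary*. A *slot* is a sized action together with the board prefix visible when it is taken. A parameter vector $\theta$, known to both players, gives each slot a value in $[0,1]^k$.

- A payoff $u\in[-1,1]$ from Player 2 to Player 1. It depends on the leaf, on $(i,j,c)$, and on the values of the slots used along the path. It is 1-Lipschitz in those values in the $\ell_\infty$ norm.

Other payoff ranges and Lipschitz constants are handled by rescaling. We assume that probabilities, and payoffs at rational values, are rational and efficiently computable. We write $|\Gamma|$ for the size of the game, $V(\theta)$ for its value, and
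$$\mathrm{OPT}=\max_\theta V(\theta).$$
For a given $\theta$, the sequence-form linear program computes $V(\theta)$ in polynomial time (von Stengel 1996).

An algorithm might compensate for imperfect values by offering more of them. A *$K$-abstraction* replaces each sized action by $K$ copies, each with its own copy of the subtree below, and gives a value to every resulting slot. Values may repeat. The *loss* of the abstraction is OPT minus its value. To compete against several values per decision, one simply starts from a skeleton that already contains the copies.

The baseline is the uniform grid. Divide each axis into $\lfloor K^{1/k}\rfloor$ intervals and offer the centers of the cells. Player 1 can always take the center nearest to the optimal value, so
$$\text{loss of the grid}\le K^{-1/k}. \tag{1}$$

## Contributions and Outline of This Paper

The next section shows why finite-difference ascent does not suffice. The three sections after it contain our main results.

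1. For a fixed skeleton and bounded dependence among the cards, one value per slot can be chosen to within $\epsilon$ of the global optimum, in time linear in $|\mathcal C|$ (Theorem 1).
2. For any distribution of cards, rounding a linear program gives a $K$-abstraction with expected loss at most $4\sqrt{bd/K}$ (Theorem 2).
3. For bounded $d$, it is NP-hard to beat the better of this bound and (1) by more than a constant factor (Theorem 3).

Earlier bet-sizing methods adjust sizes locally or learn them (Hawkin, Holte, and Szafron 2011; Brown and Sandholm 2014; Li, Fang, and Huang 2024). Brown and Sandholm (2015) enlarge an abstraction while solving it. Kroer and Sandholm (2015) bound the error of discretization, and (1) is a bound of their type. Sandholm and Singh (2012) prove NP-completeness of an exact abstraction problem in stochastic games. We know of no earlier approximation scheme for a growing number of bet sizes, and of no earlier tight approximation threshold for action abstraction.

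The closest analogue of Theorems 2 and 3 concerns sparse nonnegative linear systems. There, Bhaskara, Suresh, and Zadimoghaddam (2015) achieve error $\epsilon$ with $O(\epsilon^{-3})$ times the optimal support. They show that a factor $\Omega(\epsilon^{-2})$ is needed under a planted set cover assumption.

Proofs of the lemmas and theorems are in the appendix.

## Finite-Difference Ascent Can Miss Local Optima

At step $n$, Algorithm 1 of Brown and Sandholm (2014) takes a central difference of half-width $r_n=n^{-1/4}$ along each coordinate. Their Theorem 2 asserts convergence to a local optimum for Lipschitz payoffs. As stated, that assertion fails with two parameters.

Take a game whose expected payoff, whatever the players do, is the concave function
$$V(\theta)=\theta_1-\theta_2-3|z|,\qquad z=\theta_1-2\theta_2,\qquad \theta\in[-2,2]^2 .$$
Start at the origin and use the permitted step size $n^{-3/4}/9$. When $|z_n|\le r_n$, the estimated gradient is $(1-3z_n/r_n)(1,-1)$. So $\theta_1+\theta_2$ stays zero, and
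$$z_{n+1}=(1-n^{-1/2})z_n+n^{-1/2}r_n/3 .$$
If $0\le z_n\le r_n$, then
$$0\le z_{n+1}\le r_n\left(1-\tfrac23n^{-1/2}\right)\le r_n\left(1-\tfrac1{4n}\right)\le r_{n+1}.$$
The iterates therefore converge to the origin. But $V(2t,t)=t$, so the origin is not a local optimum. This example has no bearing on that paper's results about regret transfer.

## Global Optimization: Sizing Every Board from Guesses on a Few

We measure the dependence among the cards by
$$\kappa=\max_{i,j,c}w(i,j,c),\qquad w(i,j,c)=\frac{P(i,j,c)}{P(i)P(j)P(c)} .$$
In Texas Hold'em, $\kappa=\binom{52}{2}\binom{52}{5}\big/\big(\binom{50}{2}\binom{48}{5}\big)<2$, and it decreases as the deck grows.

Sizes on different boards interact through the strategies of earlier rounds, so they cannot be optimized separately. The idea is to approximate $V$ by an average of functions that each involve only a few boards, and then to maximize that average.

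### Sampled Games

An *$m$-sample* $S$ maps the complete $m$-ary tree of height $R$ into $\mathcal C$. We call the nodes of the $m$-ary tree *positions*, and write $s$ for their number. The root maps to the root. Every other position maps to an independent random child of its parent's image, drawn according to the marginal law of the board.

To form the *sampled game*, we also draw $m$ independent hands from each player's marginal. Each player is dealt one of these uniformly and independently, and each deal moves to a uniformly random child position. A position uses the parameter values of its image. The payoff is $wu$. Let $V_S(\theta)$ be the value of this game.

The following is a sparse-sampling estimate in the manner of Kearns, Mansour, and Ng (2002). Becker and Sunberg (2025) give related bounds for games.

**Lemma 1.** *For every $\theta$, $\;|\mathbb E\,V_S(\theta)-V(\theta)|\le\kappa B/\sqrt m$.*

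Optimizing a single sampled game would leave almost every board without a size. We instead maximize the expectation over all samples.

### Maximizing the Average

Regard the slot values at a node of $\mathcal C$ as a *label* from a finite set $\Sigma$. We must maximize, over labelings $\lambda:\mathcal C\to\Sigma$, a function
$$G(\lambda)=\mathbb E\,g(S,\lambda\circ S,\omega). \tag{2}$$
Here $g\in[0,1]$ takes a sample, a label for each position, and independent randomness $\omega$.

We use exhaustive sampling, which was developed for dense graph problems by Arora, Karger, and Karpinski (1999), in the group-by-group form of Goldreich, Goldwasser, and Ron (1998). It needs two adaptations here, because boards are nested and some cards may have large probability.

Let $J=\lceil8s^2/\epsilon\rceil$. The root of $\mathcal C$ is *heavy*. A child of a heavy node is heavy if its conditional probability exceeds $1/J$, and is a *frontier* node otherwise. For each heavy node, distribute its frontier children among groups $1,\dots,J$ so that each group receives conditional probability at most $2/J$. Repeatedly adding a child to the lightest group achieves this. A position *hits* group $\ell$ if its image is a frontier node of that group.

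A *context* for a heavy node $p$ is a sample with a hole in it. Choose a uniformly random position $a$ at depth one more than the depth of $p$. Draw $S$ and $\omega$, conditioned on the parent of $a$ mapping to $p$, and delete the subtree of positions rooted at $a$.

Suppose we have $t$ contexts for $p$, and have guessed labels for all their positions. For a frontier child $v$ of $p$ in group $\ell$, define $\hat g_v$ on labeled samples of the subtree of $v$ as follows. Pick one of the $t$ contexts uniformly. If any of its positions hits group $\ell$, return 0. Otherwise, put the labeled sample in the hole and evaluate $g$. This defines a problem of the form (2) on a tree of smaller height.

**Algorithm 1** Optimize$(\mathcal C,g,\epsilon)$

1. Find the heavy nodes and the groups. Set $t=\lceil32s^2\epsilon^{-2}\ln(2|\Sigma|^s)\rceil$.
2. For each group $\ell$:
   - Draw $t$ fresh contexts for each heavy node that has children.
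   - For every guess of labels for all positions of these contexts, call Optimize$(\text{subtree of }v,\hat g_v,\epsilon/4s)$ for each $v$ in the group. Add the combined labeling of these subtrees to list $\ell$.
3. Form every candidate consisting of a labeling of the heavy nodes and one entry from each list. Let $C$ be their number.
4. Return the candidate with the best average of $g$ on $\lceil32\epsilon^{-2}\ln(2C)\rceil$ fresh draws of $(S,\omega)$.

**Lemma 2.** *Algorithm 1 returns $\lambda$ with $\mathbb E\,G(\lambda)\ge\max G-\epsilon$. For fixed $R$, it uses $|\mathcal C|\exp(\mathrm{poly}(m,\log|\Sigma|,1/\epsilon))$ operations and evaluations of $g$.*

In the next statement, drawing a hand or a card and evaluating a probability or a payoff each count as one operation.

**Theorem 1.** *Fix the number of deals $R$. Given $\kappa$ and $\epsilon\in(0,1)$, a randomized algorithm finds $\theta$ with $\mathbb E\,V(\theta)\ge\mathrm{OPT}-\epsilon$ using*
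$$|\mathcal C|\cdot\exp\big(\mathrm{poly}(B,k,\kappa,1/\epsilon)\big)$$
*operations. The sizes of the games it solves do not depend on the numbers of hands and boards.*

Exhaustive search is exponential in $|\mathcal C|$. For fixed $B,k,\kappa,\epsilon$, Theorem 1 is linear in $|\mathcal C|$, and it never solves the full game.

## Rounding: Competing with the Optimum by Offering More Values

We now drop the bound on $\kappa$. Let $\Theta$ be the grid of cell centers with $\lceil\sqrt K\rceil$ cells per axis, and consider the game in which each sized action is available with every value in $\Theta$. A public history $h$ records the actions, values, and cards so far. We write $hat$ for $h$ followed by the sized action $a$ with value $t$.

A strategy of Player 1 is described by its reach probabilities $x_i(h)$. These equal 1 at the root, split among the children at Player 1's nodes, and pass unchanged to the children elsewhere. Player 2's reach probabilities $y_j(h)$ are analogous. The expected payoff $U(x,y)$ is bilinear.

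We add a variable $\rho(h)\ge0$ for the extent to which $h$ is kept in the abstraction, and solve
$$\begin{aligned}
\max_{x,\rho}\ \min_y\ &U(x,y)\\
\text{subject to }\ &\rho(\text{root})=1,\\
&\textstyle\sum_{t\in\Theta}\rho(hat)=\rho(h)&&\text{for each sized action }a\text{ at }h,\\
&\rho(h')=\rho(h)&&\text{for every other child }h'\text{ of }h,\\
&x_i(h)\le\rho(h)&&\text{for all }i,h.
\end{aligned} \tag{3}$$
Dualizing the inner minimum makes (3) a linear program. Its last constraint limits how far different hands can specialize to different values. That limit is what allows one short list of values to serve all hands.

We round from the root down, as Garg, Konjevod, and Ravi (2000) do for group Steiner trees. The difficulty here is that Player 2 sees the result and can steer play toward the places where the rounding went badly.

**Algorithm 2** Rounding

1. Solve (3).
2. Build the abstraction from the root down. At each copy of a history $h$, and for each sized action $a$ there, draw $K$ independent values, taking $t$ with probability $\rho(hat)/\rho(h)$.

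**Theorem 2.** *For every parameterized game, Algorithm 2 returns a $K$-abstraction with expected loss at most $4\sqrt{bd/K}$. Its running time is polynomial in $|\Gamma|\,K^{kd}$.*

The loss does not depend on the cards, the dimension, or the number of ordinary actions. To reach loss $\epsilon$, it suffices to take $K\ge16bd/\epsilon^2$, whereas (1) asks for $\epsilon^{-k}$ values.

## A Matching Lower Bound

Define
$$\Delta=\min\big\{K^{-1/k},\sqrt{b/K}\big\}.$$

**Theorem 3.** *Fix integers $b\ge2$ and $k,K\ge1$. There are a skeleton with $b$ sized actions, $d=1$ and $R=2$, and a number $H\ge\Delta/1152$, such that it is NP-hard to distinguish between the following two kinds of games on that skeleton.*

- *$\mathrm{OPT}=H$, and no abstraction with any number of copies has value above $H$.*
- *Every $K$-abstraction has value at most $H/2$.*

*This holds even when payoffs are affine in the parameters and Player 2 has no private information.*

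**Corollary 1.** *Fix $b\ge2$ and $d,k,K\ge1$, and consider games with at most $b$ sized actions, at most $d$ of them on a path. Expected loss $4\sqrt d\,\Delta$ can be guaranteed in randomized polynomial time. Expected loss $\Delta/5000$ cannot, unless NP = RP.*

For $k\le2$ we have $\Delta=K^{-1/k}$. In the worst case the uniform grid is then optimal up to an absolute constant, even though it ignores the game. For $k\ge3$ and large $K$, Algorithm 2 has the better guarantee, and its exponent cannot be improved.

In the hard games, $\kappa$ is polynomial in the input size. Taking $K=1$ therefore shows that the running time in Theorem 1 cannot be made polynomial in $\kappa$, unless NP = RP.

## Conclusions

With a fixed betting tree and bounded dependence among the cards, board-dependent bet sizes can be optimized globally to any fixed accuracy in time linear in the number of boards. Without the dependence bound, an efficient algorithm must offer extra values. For bounded $d$, we determined the resulting loss up to a constant factor.

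These are complexity results. The factor in Theorem 1 is far too large for direct use, and the hard games do not have poker's payoff rules. Player 2's actions are fixed by the skeleton throughout. Whether the factor $\sqrt d$ in Corollary 1 is necessary remains open.

## Appendix: Proofs

### Proof of Lemma 1

Drawing $i,j,c$ independently and paying $wu$ preserves the expected payoff of every strategy profile. Work in that game, and fix an optimal strategy $x$ of Player 1.

Define $F_j(h)$ recursively. At a leaf it is $\mathbb E_i[x_i(h)wu]$. It is the sum over the children at Player 1's nodes, the minimum at Player 2's nodes, and the expectation over the next card at a deal. Then $|F_j(h)|\le\kappa\,\mathbb E_ix_i(h)\le\kappa$ and $V(\theta)=\mathbb E_jF_j(\text{root})$.

Define $\tilde F_j$ in the same way in the sampled game, with Player 1 still using $x$. Condition on $j$ and on the board prefix at $h$. We claim that
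$$\mathbb E|\tilde F_j(h)-F_j(h)|\le\kappa B_h/\sqrt m,$$
where $B_h$ counts the skeleton nodes in the subtree of $h$.

At a leaf, this is the standard deviation bound for an average of $m$ independent terms. At a player's node, the error is at most the sum of the children's errors. At a deal, it is at most the average of the children's errors plus the sampling error of an average of $m$ independent values of $F_j$. The latter has expectation at most $\kappa/\sqrt m$. The claim follows by induction.

In the sampled game, $x$ guarantees the average of $\tilde F_j(\text{root})$ over the sampled $j$. Hence $\mathbb E\,V_S(\theta)\ge V(\theta)-\kappa B/\sqrt m$. Exchanging the players gives the other inequality. ∎

### Proof of Lemma 2

We use induction on the height. By Hoeffding's lemma, for $n$ averages of $t$ independent $[0,1]$ variables each, the expected largest deviation from the mean is at most
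$$\sqrt{\ln(2n)/(2t)}. \tag{4}$$
Step 4 therefore loses at most $\epsilon/4$ in expectation against the best candidate. At height zero every labeling is a candidate, which proves the base case.

*Separating one group.* Let $D_\ell$ be the union of the subtrees rooted at the frontier nodes of group $\ell$. These sets partition the nodes that are not heavy.

Reveal the positions of $S$ from the top down. Each hits group $\ell$ with conditional probability at most $2/J$, so two or more hits occur with probability at most $2s^2/J^2$. Splitting (2) by the number of hits gives
$$G(\lambda)=G^0_\ell(\lambda)+\sum_{v\in\text{group }\ell}n_vG_v(\lambda)+E_\ell(\lambda),\qquad0\le E_\ell\le2s^2/J^2. \tag{5}$$

The term $G^0_\ell$ comes from samples with no hit, and does not depend on the labels in $D_\ell$. The weight $n_v=m^{\mathrm{depth}(v)}P(v)$ is the expected number of positions mapped to $v$. These weights sum to at most $s$ over all frontier nodes.

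The term $G_v$ is the expectation of $g$ on a random context for the parent of $v$, completed by an independent sample of the subtree of $v$. Contexts that hit group $\ell$ count as zero. A context with no such hit avoids $D_\ell$. So, among the labels in $D_\ell$, $G_v$ depends only on those in the subtree of $v$.

*A good candidate.* Let $\lambda^0$ be optimal. Given $\lambda^{\ell-1}$, consider the guess that labels the contexts of group $\ell$ according to $\lambda^{\ell-1}$. Obtain $\lambda^\ell$ by overwriting $D_\ell$ with the list entry for this guess. Then $\lambda^J$ is a candidate. Moreover, $\lambda^{\ell-1}$ is independent of the randomness used for group $\ell$.

Condition on $\lambda^{\ell-1}$, and let $\hat G_v$ be the objective of the recursive call for this guess. Fix a sample of the subtree of $v$, and apply (4) to the at most $|\Sigma|^s$ ways of labeling its positions. Averaging over the sample gives
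$$\mathbb E\max|\hat G_v-G_v|\le\sqrt{\ln(2|\Sigma|^s)/(2t)}\le\epsilon/8s,$$
where the maximum is over all labelings of the subtree.

The recursive call has expected error at most $\epsilon/4s$. Hence
$$\mathbb E\,G_v(\lambda^\ell)\ge G_v(\lambda^{\ell-1})-\epsilon/2s.$$
Applying (5) to each group in turn yields
$$\mathbb E\,G(\lambda^J)\ge G(\lambda^0)-\epsilon/2-2s^2/J\ge G(\lambda^0)-3\epsilon/4.$$
Together with Step 4, this proves the guarantee.

*Running time.* There are at most $N=(R+1)J^R$ heavy nodes, so $C\le|\Sigma|^{N(1+Jts)}$. The recursion has depth at most $R$, and its accuracy parameter is always at least $\epsilon/(4s)^R$. Also $s\le(m+1)^R$. For fixed $R$, every call therefore has $\exp(\mathrm{poly}(m,\log|\Sigma|,1/\epsilon))$ guesses and candidates. The frontier subtrees are disjoint, so the total work is $|\mathcal C|$ times a quantity of the same form. ∎

### Proof of Theorem 1

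Restrict each coordinate to the centers of $\lceil2/\epsilon\rceil$ equal intervals. This costs at most $\epsilon/4$, and gives $|\Sigma|\le\lceil2/\epsilon\rceil^{bk}$.

Take $m=\lceil(4\kappa B/\epsilon)^2\rceil$, so that the error in Lemma 1 is at most $\epsilon/4$. Apply Lemma 2 with accuracy $\epsilon/8\kappa$ to $g=(V_S+\kappa)/2\kappa$, with $\omega$ the sampled hands. This maximizes $\mathbb E\,V_S$ to within $\epsilon/4$ in expectation. Using Lemma 1 at the best grid point and at the output gives total loss at most $\epsilon$.

Each evaluation of $g$ solves a game of size $O(Bm^{R+2})$. ∎

### Proof of Theorem 2

Any parameter vector with values in $\Theta$ gives a feasible point of (3), with $\rho$ the indicator of the histories it keeps. So the optimum $v^*$ of (3) satisfies
$$v^*\ge\mathrm{OPT}-1/(2\sqrt K). \tag{6}$$
The program and the abstraction both have size polynomial in $|\Gamma|K^{kd}$.

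*Normalized quantities.* Fix an optimal $(x,\rho)$. Histories with $\rho(h)=0$ are never reached or drawn, so we discard them. Put $\xi_i(h)=x_i(h)/\rho(h)\in[0,1]$, and let $\mathbb E_t$ denote expectation over a value drawn as in Algorithm 2.

Define $F_j(h)=\sum_iP(i,j,c)\xi_i(h)u$ at a leaf. Let it be the sum over the children at a deal, and the minimum at Player 2's nodes. At Player 1's nodes, let
$$F_j(h)=\sum_{a\text{ ordinary}}F_j(ha)+\sum_{a\text{ sized}}\mathbb E_tF_j(hat).$$
Thus $\rho(h)F_j(h)$ is the contribution of hand $j$ below $h$ when Player 2 best responds to $x$. Consequently, with $c$ the board prefix at $h$,
$$\sum_jF_j(\text{root})=v^*,\qquad|F_j(h)|\le\sum_iP(i,j,c)\xi_i(h)\le P(j,c). \tag{7}$$

*Sampling errors.* Give a node of the abstraction the weight $W=K^{-n}$, where $n$ sized actions precede it. Consider a slot of the abstraction that is a copy of $(h,a)$, with drawn values $t_1,\dots,t_K$. It takes the weight of that copy of $h$. Define
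$$\bar\xi_i=\mathbb E_t\xi_i(hat),\qquad m_j=\sum_iP(i,j,c)\bar\xi_i,$$
$$e_i=\frac1K\sum_n\xi_i(hat_n)-\bar\xi_i,\qquad f_j=\frac1K\sum_nF_j(hat_n)-\mathbb E_tF_j(hat).$$
Given the draws above the slot, $\mathbb E\,e_i^2\le\bar\xi_i/K$. By (7), also $\mathbb E\,f_j^2\le P(j,c)m_j/K$. With $0/0=0$, let
$$Q=\sum_{\text{slots}}W\Big(\sum_iP(i,c)\frac{e_i^2}{\bar\xi_i}+\sum_j\frac{f_j^2}{m_j}\Big).$$
The weights of the copies of any one original slot sum to 1. The probabilities $P(c)$ sum to 1 over the original slots of any one sized action. Hence
$$\mathbb E\,Q\le2b/K. \tag{8}$$

*A strategy for Player 1.* At a copy of $h$, Player 1 takes an ordinary action $a$ with probability $\xi_i(ha)/\xi_i(h)$, and enters a slot with probability $\bar\xi_i/\xi_i(h)$. Within the slot, he takes copy $n$ with probability proportional to $\xi_i(hat_n)$. He acts arbitrarily when a denominator vanishes.

Fix the abstraction and any strategy $y$ of Player 2 in it. Put
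$$Z=\sum_{\text{slots}}W\sum_{i,j}P(i,j,c)\,y_j|e_i|,\qquad Z'=\sum_{\text{slots}}W\sum_jy_j|f_j|,\qquad D=\sum_{\text{slots}}W\sum_jy_jm_j .$$
Treat each slot as an intermediate node, and consider the flow $P(i,j,c)W\xi_iy_j$. Its total at the root is 1. It splits according to the actual probabilities of play. It is conserved everywhere except at slots, where the signed amount $P(i,j,c)Wy_je_i$ is added. This has two consequences.

First, let $\tilde U$ be the sum of the leaf payoffs weighted by the flow. Added flow continues according to actual play, and payoffs lie in $[-1,1]$. So the actual expected payoff is at least $\tilde U-Z$.

Second, $D$ is the total flow entering slots. For each $n\le d$, the slots that come $n$th on their paths form an antichain, so they receive flow at most $1+Z$. Thus $D\le d(1+Z)$.

Next, follow $\sum_jWy_jF_j$ from each node to its children, assigning $\mathbb E_tF_j(hat)$ to a slot. This sum starts at $v^*$ and ends, on the leaves, at $\tilde U$. It is conserved at deals and at Player 1's nodes, and it does not decrease at Player 2's nodes. At a slot it changes by $\sum_jWy_jf_j$. So $\tilde U\ge v^*-Z'$, and Player 1 receives at least $v^*-X$, where $X=Z+Z'$.

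*A bound that holds for every $y$.* Since $y_j\le1$, the Cauchy–Schwarz inequality gives
$$X^2\le2DQ\le2dQ(1+X).$$
If $X\le2$, then $X\le\sqrt{6dQ}$. If $X>2$, then $6dQ\ge3X^2/(1+X)>4$, while the shortfall from $v^*$ is never more than 2. In both cases Player 1 receives at least $v^*-\sqrt{6dQ}$.

The quantity $Q$ does not depend on $y$. By (6), (8), and Jensen's inequality, the expected loss is at most
$$\sqrt{12bd/K}+1/(2\sqrt K)\le4\sqrt{bd/K}.\qquad∎$$

### Proof of Theorem 3

We reduce from label cover. An instance is a bipartite graph in which each edge $e=(v_0,v_1)$ carries maps $\pi_{e,0},\pi_{e,1}:[L]\to[L]$. A labeling $\ell$ of the vertices satisfies $e$ if $\pi_{e,0}(\ell(v_0))=\pi_{e,1}(\ell(v_1))$. For every $\delta>0$, there is an $L$ for which it is NP-hard to distinguish instances where some labeling satisfies every edge from those where no labeling satisfies more than a $\delta$ fraction (Arora et al. 1998; Raz 1998). Player 1's first move will encode a label in the manner of the long code (Bellare, Goldreich, and Sudan 1998).

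Set
$$M=64K,\qquad\delta=\frac1{b^2M},\qquad\Lambda=4\sqrt{1+3K/b}.$$
Take $M$ points $p_1,\dots,p_M$ from the regular grid in $[0,1]^k$ with $\lceil M^{1/k}\rceil$ points per axis, endpoints included. Their pairwise $\ell_\infty$ distances exceed $M^{-1/k}\ge\Delta/64$. Also $1/(3\Lambda)\ge\Delta/24$. We can therefore fix a rational $\gamma\ge\Delta/128$ such that the points are at least $2\gamma$ apart and $3\Lambda\gamma\le1$.

For a vector $z$ and a set $A$ of indices, we write $z(A)=\sum_{a\in A}z_a$.

**Two tools.** Let $\mathcal K$ be a finitely generated cone of functions on a finite probability space. Let $\Phi(\mathcal K)$ be the set of vertices of the polytope
$$\{\varphi:\ |\varphi|\le1,\ \ \mathbb E[\varphi\psi]\ge0\text{ for all }\psi\in\mathcal K\}.$$
Linear programming duality gives, for every function $x$,
$$\min_{\varphi\in\Phi(\mathcal K)}\mathbb E[x\varphi]=-\min_{\psi\in\mathcal K}\mathbb E|x-\psi|. \tag{9}$$

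Next, let $A\subseteq[M]$ contain each element independently with probability $1/b$, and put $\|z\|=\mathbb E|z(A)|$. We claim that
$$|z(Q)|/b\le\Lambda\|z\|\qquad\text{whenever }|Q|\le K. \tag{10}$$
Let $n=|Q|\ge1$, $X=|A\cap Q|-n/b$, and $\psi=\mathbf 1\{X>0\}-\Pr(X>0)$. The function $\psi$ has mean zero, depends only on $A\cap Q$, and is symmetric in the elements of $Q$. Hence
$$\|z\|\ge|\mathbb E[z(A)\psi]|=|z(Q)|\,\mathbb E|X|/(2n).$$
The variance $\nu$ of $X$ lies in $[n/2b,\,K/b]$, and $\mathbb EX^4\le3\nu^2+\nu$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{\nu^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{n/2b}{\sqrt{1+3K/b}}.$$
This proves (10).

**The game.** Chance draws, uniformly and independently, an edge $e=(v_0,v_1)$, a side $\sigma\in\{0,1\}$, a hash function $f:[L]\to[M]$, and a coloring $\chi:[M]\to[b]$. Put $f_\sigma=f\circ\pi_{e,\sigma}$ and $T_\sigma=\chi\circ f_\sigma$.

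Player 1's hand is $(v_\sigma,T_\sigma)$, a vertex together with a coloring of its labels. Player 2 has only one hand. Player 1 begins by naming a color $r\in[b]$. The first deal then announces one of three tests, chosen uniformly.

1. The deal reveals $v_\sigma$. Let $\mathcal K$ consist of the functions $T\mapsto\mu(T^{-1}(r))$ with $\mu\in\mathbb R^L_{\ge0}$, under the law of $T_\sigma$ given $v_\sigma$. Player 2 picks $\varphi\in\Phi(\mathcal K)$ and pays $\varphi(T_\sigma)$.

2. The deal reveals $(e,f,\chi)$. Player 2 picks a sign and pays that sign times $(-1)^\sigma$.

3. The deal reveals $(e,f,\sigma)$. Player 1 takes a sized action, with value $\theta$, and then names some $a\in[M]$. Let $\mathcal K$ be the ray generated by $\chi\mapsto\mathbf 1\{\chi(a)=r\}$. Player 2 picks $\varphi\in\Phi(\mathcal K)$ and a signed coordinate vector $q$. The second deal reveals $\chi$, and Player 2 pays
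$$\varphi(\chi)+\gamma-\langle q,\theta-p_a\rangle .$$

To obtain a single skeleton, we include Player 1's later moves in Tests 1 and 2, where they do not affect payoffs and the second deal is trivial. We pad Player 2's action sets by repetition. There is one sized action per color. The polytopes have constant dimension and constantly many constraints, so the skeleton is fixed and the construction takes polynomial time. Each hand has probability at least a constant divided by the number of edges, so $\kappa$ is at most linear in that number.

Payoffs are affine in $\theta$ and lie in $[-3,3]$. We divide them by 3 at the end.

**Satisfiable instances.** In any abstraction, Player 2 can hold the contributions of Tests 1 and 2 to at most 0, and that of Test 3 to at most $\gamma$. So the value never exceeds $\gamma/3$.

Let $\ell$ satisfy every edge, and put $a^*=f_\sigma(\ell(v_\sigma))$, which is the same for both sides. Give the slots of Test 3 the value $p_{a^*}$. Player 1 names the color $T_\sigma(\ell(v_\sigma))=\chi(a^*)$. Later he names $a^*$ in Test 3, and a fixed element in the other tests.

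In Tests 1 and 3, his reach probabilities lie in the relevant cones. In Test 2, his color does not depend on $\sigma$. He therefore guarantees $\gamma/3$.

**Instances with at most a $\delta$ fraction satisfiable.** Fix a $K$-abstraction and a strategy of Player 1. Let $x^r_v(T)$ be the probability that hand $(v,T)$ names $r$. Let $\mu^r_v$ be a minimizer in (9) for this function in Test 1. Player 2 can hold the first two tests to $-\tau_1$ and $-\tau_2$, where
$$\tau_1=\sum_r\mathbb E\big|x^r_{v_\sigma}(T_\sigma)-\mu^r_{v_\sigma}(T_\sigma^{-1}(r))\big|,\qquad\tau_2=\frac12\sum_r\mathbb E\big|x^r_{v_0}(T_0)-x^r_{v_1}(T_1)\big|.$$

In Test 3, fix $(r,e,f,\sigma)$. Let $x_{n,a}(\chi)$ be the probability of naming $r$, taking copy $n$, and naming $a$. These probabilities sum to $x^r_{v_\sigma}(T_\sigma)$. Let $\lambda_{n,a}\ge0$ be the corresponding minimizers in (9), and put
$$\lambda_a=\sum_n\lambda_{n,a},\qquad\tau_3=\sum_r\mathbb E\sum_{n,a}\big|x_{n,a}(\chi)-\lambda_{n,a}\mathbf 1\{\chi(a)=r\}\big|.$$
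Player 2's best $\varphi$ contributes $-\tau_3$. Her best $q$ makes the rest of the payment equal to $\gamma-\|\theta-p_a\|_\infty$.

Let $Q$ be the set of $a$ for which this last quantity is positive for one of the $K$ offered values. The points are $2\gamma$ apart, so $|Q|\le K$. Player 1's guarantee is thus at most
$$\frac13\Big(\gamma\tau_3+\gamma\sum_r\frac{\mathbb E\,\lambda(Q)}b-\tau_1-\tau_2-\tau_3\Big). \tag{11}$$

Given $(r,e,f)$, let $\alpha_\sigma\in\mathbb R^M_{\ge0}$ be the image of the measure $\mu^r_{v_\sigma}$ under $f_\sigma$. Then $\mu^r_{v_\sigma}(T_\sigma^{-1}(r))=\alpha_\sigma(\chi^{-1}(r))$, and $\chi^{-1}(r)$ has the law of $A$. The triangle inequality gives
$$\sum_r\mathbb E\|\lambda-\alpha_\sigma\|\le\tau_1+\tau_3,\qquad\sum_r\mathbb E\|\alpha_0-\alpha_1\|\le2\tau_1+2\tau_2. \tag{12}$$
Now write
$$\lambda(Q)=(\lambda-\alpha_\sigma)(Q)+\sum_{a\in Q}(\alpha_{\sigma,a}-\alpha_{1-\sigma,a})_++\sum_{a\in Q}\min\{\alpha_{0,a},\alpha_{1,a}\}.$$
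Apply (10) to the first term. Apply it to the second on the subset of $Q$ where the difference is positive. Apply Cauchy–Schwarz to the third. The result is
$$\frac{\lambda(Q)}b\le\Lambda\|\lambda-\alpha_\sigma\|+\Lambda\|\alpha_0-\alpha_1\|+\frac{\sqrt{K\langle\alpha_0,\alpha_1\rangle}}b. \tag{13}$$

It remains to bound the last term. Let $m^r_v=\mathbb E[x^r_v(T)\mid v]$, so that $\sum_rm^r_v=1$. The minimizer $\mu^r_v$ approximates $x^r_v$ at least as well as zero does. Each label has color $r$ with probability $1/b$. Therefore $\mu^r_v([L])/b\le2m^r_v$.

For a fixed $r$, label each vertex $v$ independently in proportion to $\mu^r_v$, or arbitrarily if $\mu^r_v=0$. Let $\beta^r_e$ be the probability that $e$ is satisfied. Then $\mathbb E_e\beta^r_e\le\delta$. Distinct elements collide under $f$ with probability $1/M$, so
$$\mathbb E_f\langle\alpha_0,\alpha_1\rangle\le4b^2m^r_{v_0}m^r_{v_1}(\beta^r_e+1/M).$$
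Jensen's inequality and $\sum_r\sqrt{m^r_{v_0}m^r_{v_1}}\le1$ now give
$$\sum_r\frac{\mathbb E\sqrt{K\langle\alpha_0,\alpha_1\rangle}}b\le2\sqrt K\big(b\sqrt\delta+M^{-1/2}\big)=\frac12. \tag{14}$$

By (12), (13), and (14), and since $\Lambda\ge1$, the quantity (11) is at most
$$\frac13\Big(\frac\gamma2+(3\Lambda\gamma-1)(\tau_1+\tau_2+\tau_3)\Big)\le\frac\gamma6 .$$
Dividing the payoffs by 3 proves the theorem with $H=\gamma/9\ge\Delta/1152$. ∎

### Proof of Corollary 1

For the upper bound, use the grid or Algorithm 2, whichever has the better guarantee.

For the lower bound, suppose an algorithm has expected loss at most $\Delta/5000<H/4$. Run it on a game from Theorem 3 and compute the value of its output by linear programming. On games of the first kind, the loss is nonnegative, so by Markov's inequality the value exceeds $H/2$ with probability at least $1/2$. On games of the second kind, it never does. Hence NP = RP. ∎
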